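# Learning What to Pool in Delayed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that waits $d$ rounds for each outcome can share that outcome among its $K$ actions through an intermediate state. It can share more if it knows which states have the same loss. Baghi (2026) analyses such a grouping when it is given and leaves open how to learn it. We study this question when the losses drift by at most $V$ over $T$ rounds and the benchmark is the best action of each round.

First, one algorithm matches the bias–variance trade-off of the best grouping in any list $\mathcal G$, at an additive price of $\widetilde O(\sqrt{KT\log(2|\mathcal G|)})$. Second, for boundedly many groups and polynomially long lists, we determine the regret matrix by matrix. For an action-to-state matrix $P$ it is $\widetilde\Theta(\min\{T,\,T\varepsilon_P+dV\})$, where $\varepsilon_P$ is defined by a fractional covering problem. The lower bound takes the worst subset of the actions, and assumes $V\le T^{1/4}$ and two well-separated rows. Over matrices of effective dimension at most $v$, the minimax regret, when below $T$, is

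$$\widetilde\Theta\Big(V^{1/3}T^{2/3}+dV+\min\big\{\sqrt{KT},\ (v^2V)^{1/5}T^{3/5}\big\}\Big).$$

Two matrices with the same effective dimension can differ polynomially in regret.

## 1 Introduction

A retailer records far more about a visit than turns out to matter. Thousands of browsing traces may express a handful of intentions. What each intention is worth changes from week to week, while the traces that express it stay the same. Someone who knew which traces belong together could follow the market by estimating a handful of numbers. In practice the grouping must be inferred from the same late purchases that drive the decisions.

Bandits with intermediate observations model this situation (Vernade et al., 2020; Esposito et al., 2023). Baghi (2026) shows that pooling outcomes through the state replaces the number of actions by an effective dimension, which is one plus the $\chi^2$ capacity of Eldowa et al. (2024). Her Theorem 4 lowers the dimension further by merging states, in exchange for a bias. The merging rule is an input to that theorem. We ask what it costs not to be told it.

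Against the best fixed action the worst case is already known. The classical $\sqrt{KT}$ instance (Auer et al., 2002) has one good arm and hence two groups, so knowing that a coarse grouping exists saves nothing. We therefore use the stronger benchmark of the best action in each round. Drifting losses must be estimated again and again, and a grouping found once makes every later estimate cheaper.

Theorem 1 shows that the best grouping in a list can be matched at a price that does not grow with the drift. Theorems 2 and 3, the main results, identify the regret for each action-to-state matrix. The mechanism is that drift can keep reversing the sign of a grouping error. The error then averages to zero and can be detected only through its square. Weak evidence therefore counts quadratically and strong evidence linearly, a distinction the effective dimension does not record.

**Table 1.** This paper and its nearest neighbours.

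| | delayed | moving benchmark | structure unknown | matching bounds for each $P$ |
|---|:-:|:-:|:-:|:-:|
| Besbes et al. (2014) | ✗ | ✓ | ✗ | ✗ |
| Liu et al. (2024) | ✗ | ✗ | ✓ | ✗ |
| Duong et al. (2024) | ✗ | ✓ | ✓ | ✗ |
| Baghi (2026) | ✓ | ✗ | ✗ | ✗ |
| this paper | ✓ | ✓ | ✓ | ✓ |

The model and the grouped estimator are Baghi's. Closest in method are Azizi et al. (2022) and Duong et al. (2024), who learn a structure shared by successive tasks through occasional random exploration. Appendix F discusses these and credits the other tools used.

## 2 Problem formulation

There are $T\ge2$ rounds, $K\ge2$ actions, a finite state space $\mathcal S$, a known matrix $P$ and a known delay $d\ge0$. In round $t$ the learner plays $A_t$ and sees $S_t\sim P(\cdot\mid A_t)$. The outcome $X_t\in[0,1]$ becomes usable in round $t+d+1$. Given the past, $A_t$ and $S_t$, its mean is $\theta_t(S_t)$. The vectors $\theta_t\in[0,1]^{\mathcal S}$ are fixed before play, and the action losses are $c_t=P\theta_t$.

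The learner knows a drift budget $V\in[1,T]$ and is judged by dynamic regret:

$$\sum_{t\ge2}\|c_t-c_{t-1}\|_\infty\le V,\qquad R_T=\sum_{t=1}^T\big(c_t(A_t)-\min_ac_t(a)\big).$$

**Groupings.** A grouping $g$ is a partition of $\mathcal S$ into groups $z$. For a distribution $x$ on actions let $q_x=\sum_ax(a)P(\cdot\mid a)$, and put

$$\sigma_g^2(a;x)=\sum_{z\in g}\frac{P(z\mid a)^2}{q_x(z)},\qquad \bar v(g)=\sup_x\sum_{a:\,x(a)>0}x(a)\,\sigma_g^2(a;x),$$

with $0/0=0$. The *effective dimension* $\bar v(g)$ lies between $1$ and the number of groups. We write $\bar v$ for its value when no states are merged. The *spread* $\delta(g)$ is the largest value of $|\theta_t(s)-\theta_t(s')|$ over rounds $t$ and states $s,s'$ in a common group. A grouping is *exact* if $\delta(g)=0$.

The learner is given a list $\mathcal G$ of groupings, which may be the list of all of them. A *sub-catalogue* is a nonempty set $\mathcal A$ of actions. In the problem restricted to $\mathcal A$, play, drift and regret all refer to those actions only. Throughout, $C$ and $c$ denote positive universal constants, and a tilde hides logarithmic factors.

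## 3 Learning the grouping

Each grouping gives its own pooled estimate of every action's loss. The algorithm uses the median of these estimates. It also *audits* randomly chosen actions by measuring their losses directly, and it discards the groupings that an audit contradicts (Appendices A and B).

**Theorem 1.** *For every $P$ and $\mathcal G$ there is an algorithm, not told any $\delta(g)$, such that*

$$\mathbb E R_T\le C\min_{g\in\mathcal G}\Big\{\big(\bar v(g)V\log(KT)\big)^{1/3}T^{2/3}+\delta(g)T\Big\}+C\sqrt{KT\log(KT)\log(2|\mathcal G|)}+CdV.$$

Up to the logarithm, the first term is the optimal rate for a drifting bandit with $\bar v(g)$ arms (Besbes et al., 2014). The price of choosing the grouping does not involve $V$. For the list of all groupings it is $\widetilde O(\sqrt{K|\mathcal S|T})$, which is of lower order in $T$.

The proof rests on one fact. A single way of playing can make the estimate of each action precise under three quarters of the groupings. If the median is then wrong about an action, one audit of that action removes a quarter of the list.

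## 4 The price of the search

Auditing actions one at a time wastes the overlap between them. The following quantity measures how much that overlap helps.

Fix an accuracy $\varepsilon$ and a sub-catalogue $\mathcal A$. For a set of states $B$ let $p_B=\max_{a\in\mathcal A}P(B\mid a)$. Suppose the loss on $B$ departs from the rest by $\pm\varepsilon/p_B$, just enough to move some action's loss by $\varepsilon$. The budget allows the sign to be redrawn about $V/\varepsilon$ times, once every $n=T\varepsilon/V$ rounds. Playing $a$ for one such period gives the signal-to-noise ratio

$$\lambda_{aB}=n\varepsilon^2\,\frac{P(B\mid a)}{p_B^2}.$$

Because the sign is unknown, this period is worth evidence of order $\phi(\lambda_{aB})$, where $\phi(y)=\min\{y,y^2\}$. The number of periods needed to examine every set is the fractional covering number

$$\mathcal N(\varepsilon)=\max_{\mathcal A}\ \min_{y\ge0}\Big\{\sum_{a\in\mathcal A}y_a\ :\ \sum_{a\in\mathcal A}y_a\,\phi(\lambda_{aB})\ge1\ \text{ for all }B\text{ with }p_B\ge\varepsilon\Big\}.$$

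The *critical accuracy* is the point at which the available periods suffice:

$$\varepsilon_P=\inf\big\{\varepsilon\ge(V/T)^{1/3}:\ \mathcal N(\varepsilon)\le V/\varepsilon\big\}.$$

It depends only on $P$, $T$ and $V$, and it is at most $1$. Since $\phi(ky)\ge k\phi(y)$ for $k\ge1$, every $\varepsilon>\varepsilon_P$ satisfies $\mathcal N(\varepsilon)\le V/\varepsilon$.

**Theorem 2.** *Let every grouping in $\mathcal G$ have at most $m$ groups. There is an algorithm such that, whenever some grouping in $\mathcal G$ is exact,*

$$\mathbb E R_T\le Cm^5\log^4(KTm|\mathcal G|)\,\big(T\varepsilon_P+dV\big).$$

*The same bound is attainable on every sub-catalogue.*

**Theorem 3.** *Let $V\le T^{1/4}$, and let two rows of $P$ be at total variation distance at least $1/2$. There are a sub-catalogue and a list of at most $K$ groupings, each with at most two groups, with the following property. For every algorithm on that sub-catalogue, some loss sequence within the budget makes a listed grouping exact and gives*

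$$\mathbb E R_T\ge\frac{c\,\min\{T,\ T\varepsilon_P+dV\}}{\sqrt{\log(KT)}}.$$

For bounded $m$ and polynomially long lists, the two bounds agree up to logarithms. The algorithm of Theorem 2 never looks at a state before its outcome arrives, whereas Theorem 3 allows the learner to do so. In this regime, therefore, seeing the state early does not improve the worst-case rate.

## 5 Examples

**Proposition 1.** *For every $P$,*

$$T\varepsilon_P\le C\Big(V^{1/3}T^{2/3}+\min\big\{\sqrt{T\operatorname{rank}P},\ (\bar v^2V)^{1/5}T^{3/5}\big\}\Big).$$

*For the $K\times K$ identity matrix, $T\varepsilon_P\ge\min\{T,\sqrt{KT}\}$. For every $2\le v\le K$ there is a matrix with $K$ rows, with $v/2\le\bar v\le v$, with rows pairwise at total variation distance at least $1/2$, and with*

$$T\varepsilon_P\ge c\min\big\{T,\ \sqrt{KT},\ (v^2V)^{1/5}T^{3/5}\big\}.$$

In the last matrix a state is a set of tags. Each action always produces its own tag, and produces each other tag independently with probability $1/v$. Together with Theorems 2 and 3, the proposition gives the minimax rate stated in the abstract.

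**Table 2.** Regret up to logarithms, for two groups, $V=1$, $d=0$ and $\bar v\asymp\sqrt T$. The outer columns are the guarantees obtained by periodically restarting Baghi's algorithm. The middle column is tight.

| matrix | grouping given | grouping learned | grouping ignored |
|---|:-:|:-:|:-:|
| identity, $K=\sqrt T$ | $T^{2/3}$ | $T^{3/4}$ | $T^{5/6}$ |
| tags, $K=T$ | $T^{2/3}$ | $T^{4/5}$ | $T^{5/6}$ |

The two matrices have the same effective dimension up to a factor of two. With the identity, a period can be spent on one suspect set. With tags, it is mostly spread over many sets, and the quadratic part of $\phi$ discounts it.

## 6 Discussion

The effective dimension bounds the cost of using a known grouping. The cost of finding one is set by a different quantity, the covering number $\mathcal N$. Delay adds $dV$ and does not multiply the price of the search.

Several limits remain. Both algorithms are given $V$, and both maintain the whole list. Theorem 1 pays for the largest spread over time, where Baghi's bound for a given grouping pays for the average. Theorem 3 concerns the worst sub-catalogue and assumes $V\le T^{1/4}$. We have not optimised the dependence of Theorem 2 on $m$ and $\log|\mathcal G|$, so the exact price for the list of all groupings is still open.

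## Appendix A. The grouped estimator

The learner replaces each outcome by a coin with that bias, so we may assume that $X_t$ is Bernoulli with mean $\theta_t(S_t)$. Unreachable states are discarded.

**Lemma 1 (design).** *Let $w$ be a distribution on groupings that all have $\bar v(g)\le u$. Let $\gamma$ be a function on actions with minimum $\Delta>0$. There is a full-support distribution $x$ with $\langle x,\gamma\rangle\le2\Delta$ and*

$$\sum_gw(g)\,\sigma_g^2(a;x)\le2u\,\gamma(a)/\Delta\quad\text{for every }a.$$

*Proof.* Call the left side $\Phi(a;x)$ and extend it to positive vectors $x$. It is convex, nonincreasing and homogeneous of degree $-1$ in $x$. Hence $\sum_ax(a)\Phi(a;x)\le u$ for every positive $x$.

Let $\mathcal X=\{x\ge0:\langle x,\gamma\rangle=\Delta\}$ and fix a positive $x^\circ\in\mathcal X$. On $\mathcal X^2$, the function $F(x,y)=\sum_ay(a)\Phi(a;(x+x^\circ)/2)$ is continuous, convex in $x$ and linear in $y$. Also $F(y,y)\le2u$. By the minimax theorem, some $x$ has $F(x,y)\le2u$ for all $y$. Taking $y=\Delta e_a/\gamma(a)$ gives the stated inequality for $(x+x^\circ)/2$. This vector has mass at most one. Put the remaining mass on a minimiser of $\gamma$. ∎

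**Lemma 2 (truncated mean).** *Let $Y_1,\dots,Y_\tau$ be independent with $\mathbb EY_t^2\le\sigma^2$. Clip each to $\pm\sigma\sqrt{\tau/\kappa}$ and average. With probability at least $1-2e^{-\kappa}$, the result is within $3\sigma\sqrt{\kappa/\tau}$ of $\tau^{-1}\sum_t\mathbb EY_t$.*

*Proof.* Let $M=\sigma\sqrt{\tau/\kappa}$, and let $\bar Y_t$ be the clipped variables. Clipping moves each mean by at most $\sigma^2/M=\sigma\sqrt{\kappa/\tau}$. Since $e^y\le1+y+y^2$ on $[-1,1]$, we have $\mathbb E\exp(\pm\sum_t(\bar Y_t-\mathbb E\bar Y_t)/M)\le e^{\kappa}$. Markov's inequality bounds the deviation of the average by $2\kappa M/\tau=2\sigma\sqrt{\kappa/\tau}$ with the stated probability. ∎

We call a truncated mean *accurate* when this bound holds.

**The common algorithm.** Time is cut into windows of $\tau\ge d$ rounds, so all outcomes of window $b$ are usable when window $b+2$ starts. Odd and even windows run separate copies. In the analysis, an unfinished last window is completed with constant losses.

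A copy holds weights $w$ on groupings with $\bar v(g)\le u$, and estimates $\hat c\in[0,1]^K$, initially zero. For a parameter $\Delta>0$, the *padded gap* is $\gamma(a)=\Delta+\hat c(a)-\min\hat c$. Each window has four steps.

1. *Design.* Compute the distribution $x^0$ of Lemma 1, and let $q_0=q_{x^0}$. Draw a list of audits. An audit is an action with a probability attached, and these probabilities total at most $1/2$.
2. *Play.* Each round is independently a *pooling round* with probability $1/2$, in which case $A_t\sim x^0$. It is assigned to each audit with that audit's probability. In any other round, play a minimiser of $\gamma$.
3. *Estimate.* For each $g$ and $a$, let $\hat c^g(a)$ be the truncated mean of $2\cdot\mathbf 1\{\text{pooling round}\}P(z_t\mid a)X_t/q_0(z_t)$, where $z_t\in g$ contains $S_t$. These variables have second moment at most $2\sigma_g^2(a;x^0)$. Let $M(a)$ be a $w$-weighted median of the $\hat c^g(a)$.
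4. *Update* $\hat c$ and $w$ as in Appendix B or C.

Write $\bar\theta$ and $\bar c$ for averages over the window, and $\bar\theta^0(z)$ for the $q_0$-average of $\bar\theta$ on $z$. Then $\hat c^g(a)$ estimates $c^g(a)=\sum_zP(z\mid a)\bar\theta^0(z)$. Two averages over one group differ by at most the spread, so $|c^g(a)-\bar c(a)|\le\delta(g)$.

Call $g$ *confident at $a$* if $\sigma_g^2(a;x^0)\le8u\gamma(a)/\Delta$. Since $\gamma\ge\Delta$, an accurate estimate from a confident grouping satisfies

$$|\hat c^g(a)-c^g(a)|\le12\,\gamma(a)\sqrt{u\kappa/(\tau\Delta^2)}.\tag{1}$$

By Lemma 1 and Markov's inequality, the confident groupings have weight at least $3/4$. At least half the weight lies at or beyond the median on either side. Hence, for every $a$,

$$w\big\{g:\ g\text{ is confident at }a,\ \ |\hat c^g(a)-\bar c(a)|\ge|M(a)-\bar c(a)|\big\}\ge1/4.\tag{2}$$

**Lemma 3 (tracking).** *Suppose that, for each $b\le L$, the estimate produced from window $b$ satisfies $|\hat c(a)-\bar c_b(a)|\le\gamma_b(a)/8+e_b$ for all $a$, where $e_b\ge0$. Then the regret over these windows is at most*

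$$2\sum_b\sum_{t\in b}\gamma_b(A_t)+2\tau L\Delta+8\tau\sum_be_b+34\tau V.$$

*Proof.* Let $\Gamma_b=\bar c_b-\min\bar c_b$, and let

$$Z_b=\max_a\max\{\Gamma_b(a)-2\gamma_b(a),\ \gamma_b(a)-2\Gamma_b(a)\}\ge0.$$

The estimation error at $a$ is at most $\Gamma_b(a)/4+f$, where $f=Z_b/8+e_b$. So $\min\hat c$ is within $f$ of $\min\bar c_b$, and

$$\tfrac34\Gamma_b-2f\le\gamma_{b+2}-\Delta\le\tfrac54\Gamma_b+2f.$$

Let $V_b$ be the drift within windows $b$ to $b+2$, so that $\sum_bV_b\le3V$. Since $|\Gamma_{b+2}-\Gamma_b|\le2V_b$,

$$Z_{b+2}\le Z_b/2+4e_b+\Delta+4V_b.$$

Summing, with $Z_1,Z_2\le1+\Delta$, gives $\sum_bZ_b\le4+2L\Delta+8\sum_be_b+24V$. A round $t$ of window $b$ has regret at most $2\gamma_b(A_t)+Z_b+2V_b$. Sum over rounds and use $V\ge1$. ∎

## Appendix B. Proofs: competing with the best grouping

**The algorithm.** Let $\kappa=4\log(2KT)$, $H=\log(2|\mathcal G|)$ and $C_0=240^2$. The algorithm runs in stages with $\Delta=\Delta_0,2\Delta_0,4\Delta_0,\dots$, where

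$$\Delta_0=\max\big\{(C_0\kappa V/T)^{1/3},\ \sqrt{\kappa KH/T},\ (d+1)V/T\big\}.$$

A stage starts afresh with $\tau=\lceil T\Delta/V\rceil$ and $u=\tau\Delta^2/(C_0\kappa)\ge1$. In each copy, $w$ is uniform on a set of survivors, initially $\{g\in\mathcal G:\bar v(g)\le u\}$. The stage ends when a copy is due to play and has no survivors.

In each window, rank the actions by a fresh uniform permutation $i(\cdot)$. Audit action $a$ with probability $\pi(a)$, where

$$r(a)=\max\{\gamma(a),\ i(a)\Delta/u\},\qquad \pi(a)=\frac{\Delta^2}{4u\,r(a)^2}.$$

Comparison with an integral gives $\sum_{i\ge1}\max\{y,i\Delta/u\}^{-2}\le2u/(y\Delta)$ for $y>0$. With $y=\Delta$ this shows $\sum_a\pi(a)\le1/2$. With $y=\gamma(a)$ it shows $\mathbb E\sum_a\pi(a)\gamma(a)\le\Delta/2$. Hence $\mathbb E\gamma(A_t)\le2\Delta$.

Let $\tilde c(a)$ be the truncated mean of $\mathbf 1\{\text{round }t\text{ audits }a\}X_t/\pi(a)$. When accurate, it is within $r(a)/40$ of $\bar c(a)$. Delete every survivor $g$ that is confident at some $a$ with $|\hat c^g(a)-\tilde c(a)|>r(a)/10$. To obtain $\hat c(a)$, project $M(a)$ onto the interval $\tilde c(a)\pm r(a)/40$ and then onto $[0,1]$.

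**Proof idea.** An error of the median is caught with probability proportional to its size. Each catch removes a quarter of the survivors, so the expected total error is proportional to $H$.

*Proof of Theorem 1.* Fix $g^*\in\mathcal G$ and put

$$\Delta^*=\max\{\Delta_0,\ (C_0\kappa\bar v(g^*)V/T)^{1/3},\ 40\,\delta(g^*)\}.$$

Since $V\le V^{1/3}T^{2/3}$, it suffices to prove $\mathbb ER_T\le CT\Delta^*$. We may assume $\Delta^*\le1/2$. Let $\Omega$ be the event that every $\tilde c(a)$ and every $\hat c^{g^*}(a)$ is accurate in every window. It fails with probability at most $4KTe^{-\kappa}\le T^{-2}$.

*The last stage.* The first stage with $\Delta\ge\Delta^*$ admits $g^*$. On $\Omega$, if $g^*$ is confident at $a$, then (1) gives

$$|\hat c^{g^*}(a)-\tilde c(a)|\le\gamma(a)/20+\Delta/40+r(a)/40\le r(a)/10.$$

So $g^*$ is never deleted and that stage is the last. Every stage up to it has $\Delta\le1$, $\tau\le T$ and $\tau V\le2T\Delta$.

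*The error in one window.* Put $D(a)=|M(a)-\bar c(a)|$. Let $D^*$ be the largest $D(a)$ among actions with $D(a)>\gamma(a)/8$, attained at $a^*$. Set $D^*=0$ if there is no such action. On $\Omega$, the error of $\hat c(a)$ is at most $\min\{D(a),r(a)/20\}$. Since $r(a)\le\gamma(a)+K\Delta/u$, Lemma 3 applies with

$$e_b=\min\{D^*,\ K\Delta/u\}.$$

*Counting errors.* Call the window a *hit* if $D^*>0$ and $i(a^*)<8uD^*/\Delta$. The pair $(D^*,a^*)$ depends only on the past and on the pooling rounds, so it is independent of the permutation. When $D^*>0$, the threshold $8uD^*/\Delta$ exceeds one. The conditional probability of a hit is therefore at least

$$\min\{1,\ 4uD^*/(K\Delta)\}\ge ue_b/(K\Delta).$$

In a hit, $D^*>r(a^*)/8$. On $\Omega$, by (2), a quarter of the survivors are then deleted. So a stage has at most $8H$ hits on $\Omega$, and at most $9H$ in expectation. It follows that

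$$\tau\,\mathbb E\sum_be_b\le9H\tau K\Delta/u=9C_0\kappa KH/\Delta\le9C_0T\Delta.$$

By Lemma 3, each stage contributes at most $CT\Delta$ to the expected regret on $\Omega$. These contributions form a geometric series ending at $\Delta\le2\Delta^*$. The complement of $\Omega$ adds at most one. ∎

## Appendix C. Proofs: the covering upper bound

Write $[y]$ for $y$ clipped to $[-\frac12,\frac12]$, and let $\Lambda(y)=\log(1+[y])$.

**Lemma 4.** *Let $\mu,\zeta,\omega\ge0$, and let $Z$ have mean zero with $\mathbb EZ^2\le\mu/100+\omega$. Then*

$$\mathbb E\Lambda(\mu-\zeta+Z)\ge\tfrac18\min\{\mu,1\}-2\zeta-16\omega.$$

*Proof.* The function $\Lambda$ is $2$-Lipschitz, so we may take $\zeta=0$. For $\mu\le1/2$, use $\Lambda(y)\ge y-y^2$, which holds for all real $y$. For $\mu>1/2$, Chebyshev's inequality gives $\Pr(Z<-\mu/2)\le0.08+16\omega$. Off that event $\Lambda\ge\log(5/4)$, and on it $\Lambda\ge\log(1/2)$. So the mean is at least $0.22-0.08-16\omega$. ∎

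**The algorithm.** Take $\varepsilon=\max\{2\varepsilon_P,dV/T\}$ and set

$$n=T\varepsilon/V,\quad\psi=\varepsilon/V,\quad\kappa=8\log(2KTm|\mathcal G|),\quad\Delta=32m^2\varepsilon,\quad\tau=\lceil800m\kappa^2n\rceil,\quad u=m.$$

Then $n\varepsilon^2\ge1$ and $\tau\ge d$. The theorem is trivial if $\varepsilon>1$ or $\tau>T$, so assume otherwise. The weights start uniform on $\mathcal G$. The estimate $\hat c$ is $M$ projected onto $[0,1]$.

*Audits.* A *level* is a number $k\in\{1,2,4,\dots\}$ with $k\le1/\varepsilon$. There are at most $\kappa$ levels. At level $k$, the quantities $p_B$ and $\lambda_{aB}$ refer to the sub-catalogue $\mathcal A_k=\{a:\gamma(a)\le k\Delta\}$. Because $\mathcal N(\varepsilon)\le1/\psi$, there is a distribution $x_k$ on $\mathcal A_k$ with

$$\psi_B:=\mathbb E_{a\sim x_k}\phi(\lambda_{aB})\ge\psi\quad\text{whenever }p_B\ge\varepsilon.$$

Draw $a_{k,1},\dots,a_{k,T}$ independently from $x_k$. Audit $(k,i)$ plays $a_{k,i}$ and has probability $\pi_{k,i}=1/(4\kappa ki)$. These probabilities total at most $1/2$, and $\mathbb E\gamma(A_t)\le\kappa\Delta$.

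*Contrasts.* Let $z$ and $z'$ be groups of listed groupings, and let $B=z\cap z'$. For each audit with $P(B\mid a_{k,i})>0$, the *contrast of $B$ against $z$* is

$$Y_t=\frac{\mathbf 1\{\text{audit }(k,i),\ S_t\in B\}\,X_t}{\pi_{k,i}\,P(B\mid a_{k,i})}-\frac{2\cdot\mathbf 1\{\text{pooling round},\ S_t\in z\}\,X_t}{q_0(z)}.$$

Its mean $\rho_t$ lies in $[-1,1]$, and is zero if $\theta_t$ is constant on $z$. Its second moment is at most

$$\sigma^2=\frac{4\kappa ki}{P(B\mid a_{k,i})}+\frac2{q_0(z)}.$$

Put $\rho=\tau^{-1}\sum_t\rho_t$, $\ \mathrm{snr}=\tau\rho^2/\sigma^2$ and $U=(\tau\sigma^2)^{-1}\sum_{t\ne t'}Y_tY_{t'}$. Then

$$\mathrm{snr}-\sigma^{-2}\le\mathbb EU\le\mathrm{snr},\qquad\operatorname{Var}U\le8\,\mathrm{snr}+10.\tag{3}$$

Indeed, the sum defining $U$ has mean $\tau^2\rho^2-\sum_t\rho_t^2$. With $\tilde Y_t=Y_t-\rho_t$, its random part is $2\sum_t\tilde Y_t(\tau\rho-\rho_t)+\sum_{t\ne t'}\tilde Y_t\tilde Y_{t'}$. These two terms are uncorrelated, with variances at most $8\sigma^2(\tau^3\rho^2+\tau)$ and $2\tau^2\sigma^4$.

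*Reweighting.* Number the groups of each grouping $1,\dots,m$, allowing empty ones. In each window, draw a level $k$ and two numbers $j,j'$ uniformly and independently. For an ordered pair $(g,g')$, let $z$ be group $j$ of $g$, and let $B$ be its intersection with group $j'$ of $g'$. With $\lambda=\lambda_{a_{k,1}B}$, put

$$\eta=\frac{\lambda\,\psi}{1600\,\psi_B}\,\mathbf 1\{k\lambda<1\},\qquad J(g,g')=\eta U,$$

where $U$ comes from the contrast of $B$ against $z$ in audit $(k,1)$. Set $\eta=J(g,g')=0$ if $p_B<\varepsilon$ or $\lambda=0$. The number $J(g,g')$ is the evidence that $g'$ brings against $g$. Update all weights simultaneously by

$$w(g')\leftarrow w(g')\Big(1+\sum_gw(g)\,\big[J(g,g')-J(g',g)\big]\Big).$$

By antisymmetry the total weight remains one. No weight falls by more than half.

*Deletion.* Next, delete every $g$ for which some contrast against one of its groups has truncated mean above $3\sigma\sqrt{\kappa/\tau}$ in absolute value. Then renormalise. If nothing is left, reset $w$ to uniform.

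**Proof idea.** If the median errs by about $k\Delta$, a quarter of the weight is on groupings that misjudge some set $B$. The covering condition forces the audits to examine $B$. They do so either strongly, which deletes the grouping, or weakly but often, which moves weight away from it. In both cases the log-weight of the exact grouping gains an expected amount proportional to $\min\{1,k\psi\}$. Its total gain is at most $\log|\mathcal G|$.

*Proof of Theorem 2.* Let $g^*$ be exact, and let $\Omega$ be the event that all truncated means are accurate. There are at most $2KT^3m^2|\mathcal G|^2$ of them, so $\Omega$ fails with probability at most $T^{-2}$.

*Step 1: the potential.* Call $g$ *exposed* in a window if some contrast against one of its groups has $\mathrm{snr}>36\kappa$. On $\Omega$, exposed groupings are deleted and $g^*$ is not. With $w$ the weights at the start of window $b$, put

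$$G_b=\sum_gw(g)\Big(\Lambda\big(J(g,g^*)-J(g^*,g)\big)+\tfrac12\mathbf 1\{g\text{ is exposed}\}\Big)\le1.$$

On $\Omega$, the window changes $\log w(g^*)$ by at least $G_b$. The first term comes from Jensen's inequality and the second from renormalisation. Summing over both copies gives

$$\mathbb E\sum_bG_b\le2\log|\mathcal G|+1\le\kappa.\tag{4}$$

*Step 2: the expected gain.* Fix $g$. Condition on the past, on the audited actions and on $(k,j,j')$. Let $\eta$, $\sigma$ and $\mathrm{snr}$ belong to $J(g,g^*)$, and let $\eta'$ belong to $J(g^*,g)$. The latter statistic has mean zero, because $g^*$ is exact.

By (3), the difference of the two statistics has variance at most $16\eta^2\,\mathrm{snr}+20(\eta^2+\eta'^2)$. Since $\eta\le1/1600$, Lemma 4 applies with

$$\mu=\eta\,\mathrm{snr},\qquad\zeta\le\eta/\sigma^2,\qquad\omega=20(\eta^2+\eta'^2).$$

We have $\eta\le\lambda$. Since $n\varepsilon^2\ge1$, we also have $\sigma^{-2}\le P(B\mid a_{k,1})\le\lambda$. Averaging over $a_{k,1}$ gives $\mathbb E[\eta\lambda]\le\psi$, and likewise for $\eta'$. Writing $\mathbb E_b$ for expectation given the past,

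$$\mathbb E_bG_b\ge\sum_gw(g)\,\mathbb E_b\Big(\tfrac18\min\{\eta\,\mathrm{snr},1\}+\tfrac12\mathbf 1\{g\text{ is exposed}\}\Big)-C\psi.\tag{5}$$

*Step 3: an error comes from one set.* Let $\beta(a)$ be the largest $\beta$ such that weight at least $1/4$ is on groupings that are confident at $a$ and have $|c^g(a)-\bar c(a)|\ge\beta$. Let $e_b$ be the largest $\beta(a)$ among actions with $\beta(a)>\gamma(a)/16$, or zero if there is none. It is determined by the past.

The right side of (1) is at most $\gamma(a)/16$. So on $\Omega$, (2) gives $|M(a)-\bar c(a)|\le\beta(a)+\gamma(a)/16$. Hence Lemma 3 applies with this $e_b$.

Suppose $e_b>0$, attained at $a^*$. Let $k$ be the least power of two with $k\Delta\ge16e_b$. Then $a^*\in\mathcal A_k$ and $k\varepsilon\le e_b/m^2\le1$, so $k$ is a level. Take any $g$ that is confident at $a^*$ and has bias at least $e_b$ there. Such groupings carry weight at least $1/4$. Since $\bar\theta$ is constant on each $z^*\in g^*$,

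$$\bar c(a^*)-c^g(a^*)=\sum_{z\in g,\ z^*\in g^*}P(z\cap z^*\mid a^*)\,\big(\bar\theta(z^*)-\bar\theta^0(z)\big).$$

So some $B=z\cap z^*$ has $P(B\mid a^*)\,|\rho|\ge k\varepsilon$, where $\rho=\bar\theta(z^*)-\bar\theta^0(z)$. This $\rho$ is the average mean of every contrast of $B$ against $z$, whichever action is audited.

It follows that $p_B\ge\varepsilon$ and $|\rho|\ge k\varepsilon/p_B$. Confidence gives $P(z\mid a^*)^2\le8mk\,q_0(z)$, and hence $\rho^2q_0(z)\ge\varepsilon^2/(8m)$. For audit $(k,i)$, with $\lambda_i=\lambda_{a_{k,i}B}>0$, we obtain

$$\frac{\sigma^2}{n\rho^2}\le\frac{4\kappa i}{k\lambda_i}+16m,\qquad\text{so}\qquad\mathrm{snr}\ge40\kappa\min\{1,\ k\lambda_i/i\}.\tag{6}$$

*Step 4: the set is examined.* Let $\lambda=\lambda_{aB}$ with $a\sim x_k$. Pointwise,

$$k\phi(\lambda)\le2\lfloor k\lambda\rfloor+k\lambda^2\mathbf 1\{k\lambda<1\}.$$

So at least one of two cases holds.

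- Suppose $\mathbb E\lfloor k\lambda\rfloor\ge k\psi_B/4$. By (6), $g$ is exposed if $k\lambda_i\ge i$ for some $i$. These events are independent. Since $k\lambda\le n\le T$, their probabilities sum to $\mathbb E\lfloor k\lambda\rfloor$. So $g$ is exposed with probability at least $1-e^{-k\psi/4}$.
- Suppose $\mathbb E[\lambda^2\mathbf 1\{k\lambda<1\}]\ge\psi_B/2$. With probability at least $1/(m^2\kappa)$, the reweighting step selects this level and this pair of groups. When it does, (6) gives $\min\{\eta\,\mathrm{snr},1\}\ge\eta k\lambda_1$, whose mean is at least $k\psi/3200$.

Now $e_b\le\min\{1,k\Delta\}\le32m^2V\min\{1,k\psi\}$. Substituting both cases into (5) gives

$$\mathbb E_bG_b\ge\frac{c\,e_b}{m^4\kappa V}-C\psi.$$

By (5), this also holds when $e_b=0$.

*Step 5: conclusion.* The number of windows $L$ satisfies $L\psi\le2n/\tau\le1$. So (4) gives $\mathbb E\sum_be_b\le Cm^4\kappa^2V$. Lemma 3 then gives

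$$\mathbb ER_T\le C(\kappa T\Delta+m^4\kappa^2\tau V)+1\le Cm^5\kappa^4T\varepsilon.$$

Passing to a sub-catalogue cannot increase $\mathcal N$, which proves the last claim. ∎

## Appendix D. Proofs: the lower bound

**Proof idea.** The dual of the covering problem supplies a random set $B$ that no action examines well. We perturb the loss on $B$ with a fresh sign in each block. A learner who sees states at once might follow one visit to $B$ by seeking a second. We limit this advantage by removing the states that lie in too many of the sets.

*Proof of Theorem 3.* We use two constructions, and choose whichever gives the larger bound.

*The terms $V^{1/3}T^{2/3}$ and $dV$.* Take the sub-catalogue $\{a,a'\}$ and a set $B$ with $P(B\mid a)-P(B\mid a')\ge1/2$. The list holds the single grouping $\{B,\mathcal S\setminus B\}$. Let $\varepsilon=\min\{1,\max\{(V/T)^{1/3},dV/T\}\}$.

On blocks of length $\lceil T\varepsilon/V\rceil$, set $\theta_t=\frac12+\frac{\varepsilon}{16}\xi_b\mathbf 1_B$ with independent fair signs $\xi_b$. The drift is at most $V$. At each decision the learner has either no outcome from the current block or at most $\varepsilon^{-2}$ of them. So the KL divergence between its observations under the two signs is at most $17/256$. By Pinsker's inequality, it plays the worse action with probability at least $1/4$, at a cost of at least $\varepsilon/32$. Its regret is therefore at least $T\varepsilon/128$.

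It remains to prove the bound $cT\varepsilon_P/\sqrt{\log(KT)}$ when $\varepsilon_P\ge8(V/T)^{1/3}$. We may give the learner its outcomes without delay.

*Step 1: duality.* Put $\varepsilon=\varepsilon_P/2$, $n=T\varepsilon/V$, $\psi=\varepsilon/V=n/T$ and $\kappa=4\log(2KT)$. Then $n\varepsilon^2\ge64$ and $\mathcal N(\varepsilon)>1/\psi$. Take a sub-catalogue $\mathcal A$ attaining $\mathcal N(\varepsilon)$.

The dual linear programme has one constraint per action, so it has an optimal solution supported on at most $K$ sets. Normalising it gives a distribution $\nu$ on sets with $p_B\ge\varepsilon$, such that $\mathbb E_\nu\phi(\lambda_{aB})\le\psi$ for all $a\in\mathcal A$. Write $\lambda^-=\lambda\mathbf 1\{\lambda<1\}$ and $\lambda^+=\lambda-\lambda^-$. Then

$$\mathbb E_\nu(\lambda^-_{aB})^2\le\psi,\qquad\mathbb E_\nu\lambda^+_{aB}\le\psi\qquad(a\in\mathcal A).\tag{7}$$

*Step 2: removing states.* Let $h_B=\varepsilon/p_B\le1$, so that $\lambda_{aB}=nh_B^2P(B\mid a)$. Put

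$$f(s)=\mathbb E_\nu\big[h_B^2\mathbf 1\{s\in B\}\big],\qquad B^\circ=\{s\in B:f(s)\le4\psi\}.$$

By (7), $n\sum_sP(s\mid a)f(s)=\mathbb E_\nu\lambda_{aB}\le2\sqrt\psi$. The assumption $V\le T^{1/4}$ gives

$$n^2\varepsilon^2\psi=T^2\varepsilon^5/V^3\ge(T/V^4)^{1/3}\ge1.$$

By Markov's inequality, $P(f>4\psi\mid a)\le1/(2n\sqrt\psi)\le\varepsilon/2$. Hence $\max_{a\in\mathcal A}P(B^\circ\mid a)\ge p_B/2$.

*Step 3: the instances.* The list consists of the groupings $\{B^\circ,\mathcal S\setminus B^\circ\}$, for $B$ in the support of $\nu$. Let $\alpha=1/(16\sqrt\kappa)$. On blocks of length $\lceil n\rceil$, set

$$\theta_t=\tfrac12+\alpha h_B\,\xi_b\,\mathbf 1_{B^\circ},$$

with independent fair signs $\xi_b$ and Bernoulli outcomes. There are at most $T/n$ block boundaries, and each moves $c_t$ by at most $2\alpha\varepsilon$. So the drift is at most $V$.

Let $\mathbb P_B$ be the law of the interaction, averaged over the signs. Let $\mathbb P_0$ be its law when $\theta_t\equiv1/2$.

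*Step 4: the divergence.* Let $N_t(B)$ count the visits to $B^\circ$ before round $t$ in the current block. Let $W_t(B)$ be the sum of $2X-1$ over those visits. Under $\mathbb P_B$, the posterior mean of the current sign is $\tanh(W_t(B)\operatorname{artanh}(2\alpha h_B))$. Its absolute value is at most $\min\{1,3\alpha h_B|W_t(B)|\}$.

The chain rule, with $\mathrm{kl}(\frac12,\frac12+y)\le4y^2$ for $|y|\le\frac14$, gives

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_B)\le\frac{4\alpha^2}{n}\sum_t\mathbb E_0\Big[\lambda^+_{A_tB}+9\alpha^2\,\lambda^-_{A_tB}\,h_B^2\,W_t(B)^2\Big].\tag{8}$$

Fix $t$. Under $\mathbb P_0$, the outcomes at successive visits are fair coins. By Hoeffding's inequality and a union bound, $W_t(B)^2\le2\kappa N_t(B)$ for all listed $B$, except with probability $2KTe^{-\kappa}$. The exceptional event adds at most $2KT^3e^{-\kappa}\le\psi$ to the mean of $\lambda^-_{A_tB}h_B^2W_t(B)^2$.

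To control the counts, write

$$\mathbb E_\nu\big[\lambda^-_{aB}h_B^2N_t(B)\big]=\sum_{t'}F_a(S_{t'}),\qquad F_a(s)=\mathbb E_\nu\big[\lambda^-_{aB}h_B^2\mathbf 1\{s\in B^\circ\}\big],$$

where $t'$ runs over the at most $2n$ earlier rounds of the block. Step 2 gives $0\le F_a\le4\psi$. Given the past and $A_{t'}=a'$, the mean of $F_a(S_{t'})$ is at most

$$\mathbb E_\nu[\lambda^-_{aB}\lambda_{a'B}]/n\le2\psi/n,$$

by (7) and Cauchy–Schwarz. Using $e^y\le1+2y$ on $[0,1]$, we get $\mathbb E_0\exp(\sum_{t'}F_a(S_{t'})/(4\psi))\le e^2$. Therefore

$$\mathbb E_0\max_a\sum_{t'}F_a(S_{t'})\le4\psi(2+\log K)\le4\kappa\psi.$$

The law $\mathbb P_0$ does not depend on $B$, so we may average (8) over $\nu$ inside the expectation. Since $T\psi/n=1$,

$$\mathbb E_\nu\,\mathrm{KL}(\mathbb P_0\|\mathbb P_B)\le4\alpha^2\big(1+9\alpha^2(8\kappa^2+1)\big)\le1/100.$$

*Step 5: the regret.* Call $a$ *good for $B$* if $P(B\mid a)>p_B/4$. In that case $\lambda_{aB}\ge n\varepsilon^2/4\ge16$. By (7), each action is good with $\nu$-probability at most $1/16$. So under $\mathbb P_0$, the expected fraction of rounds with a good action, averaged over $\nu$, is at most $1/16$. By Pinsker's inequality, the same average under $\mathbb P_B$ is at most $1/4$.

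The sign is negative in half the rounds in expectation. In such a round, an action that is not good has regret at least $\alpha h_B(p_B/2-p_B/4)=\alpha\varepsilon/4$. The average regret is therefore at least $\alpha\varepsilon T/16$. Some set $B$ and some fixed sign sequence attain at least this average. ∎

## Appendix E. Proofs: the examples

*Proof of Proposition 1.* Write $Q=n\varepsilon^2=T\varepsilon^3/V\ge1$ and fix a sub-catalogue $\mathcal A$.

*Rank.* By the theorem of Kiefer and Wolfowitz (1960), there is a distribution $x$ on $\mathcal A$ such that, for every function $f$ on states,

$$\max_{a\in\mathcal A}(Pf)(a)^2\le\operatorname{rank}(P)\sum_ax(a)(Pf)(a)^2.$$

Also $\phi(\lambda_{aB})\ge Q\,(P(B\mid a)/p_B)^2$. Taking $f=\mathbf 1_B$ gives $\mathcal N(\varepsilon)\le\operatorname{rank}(P)/Q$. This is at most $V/\varepsilon$ once $\varepsilon^2\ge\operatorname{rank}(P)/T$.

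*Effective dimension.* Apply Lemma 1 on $\mathcal A$, with constant $\gamma$ and no merging. It gives $x$ with $\sum_sP(s\mid a)^2/q_x(s)\le2\bar v$ for all $a\in\mathcal A$. By Cauchy–Schwarz, $p_B^2\le2\bar v\,q_x(B)$. Hence $\mathbb E_{a\sim x}\lambda_{aB}\ge Q/(2\bar v)$.

The increasing convex function $y^2/(1+y)$ lies between $\phi/2$ and $\phi$. So Jensen's inequality gives $\mathcal N(\varepsilon)\le\max\{4\bar v/Q,\ 8\bar v^2/Q^2\}$. This is at most $V/\varepsilon$ once $\varepsilon^2\ge4\bar v/T$ and $\varepsilon^5\ge8\bar v^2V/T^2$. If $\bar v\le T$, the second condition implies the first up to a constant. If $\bar v>T$, the claimed bound follows from $\varepsilon_P\le1$.

*The identity.* For $\varepsilon\le1$, the singleton constraints force $\mathcal N(\varepsilon)\ge K/Q$. So $\mathcal N(\varepsilon)\le V/\varepsilon$ requires $\varepsilon^2\ge K/T$.

*Tags.* Let $\mathcal S=\{0,1\}^K$. Under action $a$, coordinate $a$ is $1$, and the others are independently $1$ with probability $1/v$. The sets $B_j=\{s_j=1\}$ show that any two rows are at distance at least $1-1/v\ge1/2$.

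Each row has density at most $v$ with respect to the product of Bernoulli$(1/v)$ laws. So $\bar v\le\sum_s\max_aP(s\mid a)\le v$. Writing $|S|$ for the number of tags, uniform play gives $\bar v\ge\mathbb E[K/|S|]\ge K/(1+K/v)\ge v/2$.

For $\varepsilon\le1$, adding the constraints for $B_1,\dots,B_K$ gives $K\le(Q+KQ^2/v^2)\sum_ay_a$. So $\mathcal N(\varepsilon)\le V/\varepsilon$ requires $Q/K+Q^2/v^2\ge\varepsilon/V$. This forces $\varepsilon^2\ge K/(2T)$ or $\varepsilon^5\ge v^2V/(2T^2)$. ∎

## Appendix F. Relation to other settings

**Neighbouring settings.** Bilodeau et al. (2022) and Liu et al. (2024) ask whether a learner in a stationary problem can adapt to the sufficiency of an observed state. They show that adaptation has a price. Theorem 1 is consistent with this, since it pays $\sqrt{KT}$ additively.

Azizi et al. (2022) learn a small set of optimal arms across tasks, and one of their algorithms eliminates candidate sets after randomly timed exploration. Qin et al. (2022), Duong et al. (2024, 2026) and Khosravi and Huo (2026) learn low-dimensional subspaces in changing linear bandits. Lu and Zhang (2026) treat hidden groups of contexts. Here the grouped objects are random states that the learner can reach only through $P$, and that restriction produces the covering problem.

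**Borrowed tools.**

- Averaging a design criterion over models goes back to Läuter (1974).
- Variance constraints that grow with the estimated gap, and the comparison of estimated with true gaps in Lemma 3, follow Agarwal et al. (2014).
- Lemma 2 is the truncated mean, as used by Bubeck et al. (2013).
- The count of hits is the halving argument (Littlestone, 1988).
- The reweighting is a clipped, pairwise form of the Prod update (Cesa-Bianchi et al., 2007).
- Quadratic statistics and random-sign mixtures are classical in minimax testing (Ingster and Suslina, 2003).
- Blocks that exhaust a drift budget are from Besbes et al. (2014). Baghi (2026) uses random block signs to bound the cost of delay.
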